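# The Minimax Data Efficiency of Local Reinforcement Learning With Gaussian Kernel Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many episodes are needed to learn a locally optimal feedback policy when the unknown dynamics lie in a ball of the squared exponential reproducing kernel Hilbert space. We assume Gaussian noise in the channels through which the controls and the unknown dynamics act, controls in the unit ball, and total cost in $[0,1]$. The norm of the dynamics and the control gain have fixed bounds. With horizon $H$ and $m$ inputs, an $\varepsilon$-stationary policy takes $\tilde\Theta((H+m^2)/\varepsilon^4)$ episodes. For fixed $m$ and $1\le\rho\le2\sqrt H$, a policy that is $\varepsilon$-optimal among all policies within control distance $\rho$ takes $e^{\Theta(\rho^2)}\,\tilde\Theta(H/\varepsilon^4)$ episodes. Both rates are minimax over all state dimensions, state length scales, and known model components. Learners that observe only total costs need $\Omega(H^2/\varepsilon^6)$ episodes. For smooth problems and convex, linearly parameterized policy classes, stationarity within the class is attained in polynomial time, with an extra factor in the episode count equal to the number of noise channels.**

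***Index Terms*— Data efficiency, dynamic programming, Gaussian processes (GPs), minimax rates, reinforcement learning (RL), trajectory optimization.**

## I. Introduction

Model-based RL aims to control an unknown system after few trials. Probabilistic differential dynamic programming (PDDP), due to Pan, Boutselis, and Theodorou [1], pursues this aim by seeking only a local optimum. It fits a GP model, optimizes a time-varying controller on the model, runs that controller and variations of it, and repeats. Its convergence theorem shows that the control gradient $Q^u$ tends to zero *in the model*. The theorem does not bound the number of episodes needed to make $Q^u$ small *on the real system*, so it leaves open how much data locality saves.

Most theory for GP-based RL concerns global optimality [2]–[6]. The bounds contain the information gain of the kernel. For the squared exponential kernel, the standard estimate of this quantity is $(\log K)^{n+m+1}$ after $K$ observations, where $n$ is the state dimension. These methods also need a global planner. Dong, Yang, and Ma [7] showed that local optima can be learned from a model without such dimension dependence, but the optimal rates remained unknown.

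We determine these rates under Assumptions 1 and 2 below, with the bounds $B,L$ in those assumptions held fixed. The notation $\tilde\Theta$ hides powers of $\log(2m/\varepsilon)$.

1) Making $Q^u$ $\varepsilon$-stationary on the real system takes $\tilde\Theta((H+m^2)/\varepsilon^4)$ episodes in the worst case. The state dimension does not enter.
2) For fixed $m$, $\varepsilon$-optimality against every policy within control distance $\rho$ takes $e^{\Theta(\rho^2)}\tilde\Theta(H/\varepsilon^4)$ episodes. This covers the range from $\rho=1$ to global optimality at $\rho=2\sqrt H$.
3) Policy search from total costs alone needs $\Omega(H^2/\varepsilon^6)$ episodes.
4) Under the additional conditions of Section IV-C, stationarity within a parameterized class is attained in polynomial time, without a global planner.

No stability or controllability is assumed. The main device is a weight matrix computed from the model's value function. It has trace one, yet it controls every effect of a model error on the value and its gradient. The same computation identifies a stage at which a single control variation per episode is informative enough.

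Section II formulates the problem. Section III develops the model learning scheme. Section IV proves the upper bounds, and Section V proves the lower bounds. Section VI discusses limitations.

## II. Preliminaries

### A. Problem Formulation

An episode starts from $x_1\in\mathbb R^n$, drawn from a known law. For $k=1,\dots,H$, with $H\ge2$,

$$y_k=F_k(x_k,u_k)+w_k,\qquad x_{k+1}=T_k(x_k,y_k),\qquad F_k=\phi_k+f. \tag{1}$$

The controls lie in the closed unit ball $U\subset\mathbb R^m$, and the $w_k\sim\mathcal N(0,I_q)$ are independent. The Borel maps $T_k,\phi_k$ are known, and $f$ is unknown. The learner observes $x_k$ and $y_k$.

The semiparametric Euler model of [1], with invertible diffusion matrix $\mathbf C$, is the case $T_k(x,y)=x+\sqrt{\Delta t}\,\mathbf Cy$, with the drift measured in noise units. A general $T_k$ also allows noiseless kinematics.

Write $z=(x,u)$. For an arbitrary known matrix $S$ of inverse length scales, let

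$$\kappa(z,z')=\exp\left(-\tfrac12|S(x-x')|^2-\tfrac12|u-u'|^2\right).$$

Let $\|f\|^2$ be the sum of the squared norms of the components of $f$ in the Hilbert space of $\kappa$. Superscript $u$ denotes a derivative in $u$. The expected cost of a policy $\pi$ is

$$J(\pi)=\mathbb E\Big[h(x_{H+1})+\sum_k\ell_k(x_k,u_k)\Big].$$

Fix $B,L\ge1$.

*Assumption 1:* $\|f\|\le B$, and each $\phi_k$ is $C^1$ in $u$ with $\|\phi_k^u\|_{\rm op}\le L$.

*Assumption 2:* The costs are known, Borel, nonnegative, and $C^1$ in $u$. They satisfy $\sup h+\sum_k\sup\ell_k\le1$ and $\sum_k\sup|\ell_k^u|^2\le L^2$.

The kernel sections $\kappa(z,\cdot)$ and their derivatives in unit control directions have norm one. Hence $|f|\le B$ and $\|f^u\|_{\rm op}\le B$. The feature expansion $e^{-u\cdot u/2}u^\alpha/\sqrt{\alpha!}$ shows that $f$ is entire in $u$, with

$$|f(x,u)|\le\|f\|\,e^{|\operatorname{Im}u|^2},\qquad u\in\mathbb C^m. \tag{2}$$

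Unless stated otherwise, $C$ denotes a constant depending only on $B$ and $L$.

### B. Important Definitions

The learner outputs a Markov policy $u_k=\pi_k(x_k)$, with value functions $V_k\in[0,1]$. Put $\Gamma v(a)=\mathbb Ev(a+w)$ for $w\sim\mathcal N(0,I_q)$. For fixed $k,x$, and $v(y)=V_{k+1}(T_k(x,y))$,

$$Q_k=\ell_k+\Gamma v(F_k),\qquad Q_k^u=\ell_k^u+(F_k^u)^{\mathsf T}\nabla\Gamma v(F_k). \tag{3}$$

Define

$$\operatorname{gap}(u,G)=\max_{u'\in U}G\cdot(u-u')=G\cdot u+|G|.$$

This function is nonnegative and 2-Lipschitz in $G$. It vanishes exactly when the constrained first-order condition holds.

*Definition 1:* The *stationarity residual* of $\pi$ is

$$\mathcal R(\pi)=\Big(\mathbb E\sum_k\operatorname{gap}\big(u_k,Q_k^u(x_k,u_k)\big)^2\Big)^{1/2}.$$

*Definition 2:* The *local regret at radius $\rho$* is $\mathcal L_\rho(\pi)=J(\pi)-\inf_{\pi'}J(\pi')$. The infimum is over all history-dependent policies whose controls satisfy $\sum_k|u_k'-\pi_k(x_k)|^2\le\rho^2$ on every path.

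Both definitions refer to the true system. At $\rho=2\sqrt H$, every policy is a competitor.

## III. Value-Weighted Model Learning

Fix a model $\hat f$ with $\|\hat f\|\le B$ and a policy $\pi$. Hats mark quantities computed for $\pi$ in the model. Put $\Delta=f-\hat f$ and $|d|_M^2=d^{\mathsf T}Md$.

### A. Weights From the Value Function

*Lemma 1:* Let $v:\mathbb R^q\to\mathbb R$ be bounded and measurable, and fix $a_0$. Regard $\Psi_j=\nabla^j\Gamma v(a_0)$ as a $q\times q^{j-1}$ matrix, and set

$$M(v)=\sum_{j\ge1}\Psi_j\Psi_j^{\mathsf T}/j!.$$

Then $\operatorname{tr}M(v)=\operatorname{Var}v(a_0+w)$. If $|a-a_0|\le R$, then for every $d$,

$$|d\cdot\nabla\Gamma v(a)|\le A|d|_{M(v)},\qquad |\nabla^2\Gamma v(a)\,d|\le A|d|_{M(v)}, \tag{4}$$

where $A=(2+R^2)e^{R^2/2}$.

The proof is in the Appendix. We take $R=2L+4B$. For fixed $k,x$, any two of the points $F_k(x,u)$ and $\hat F_k(x,u)$, $u\in U$, are within distance $R$.

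At stage $k$ and state $x$, let $\hat v(y)=\hat V_{k+1}(T_k(x,y))$ and $a_0=\hat F_k(x,\pi_k(x))$. Define

$$M_k=M(\hat v)+M(\hat v^2),\qquad s_k=\operatorname{tr}M_k.$$

Squaring is 2-Lipschitz on $[0,1]$, so

$$s_k\le5\operatorname{Var}\hat v(a_0+w),\qquad s_k\le\tfrac12. \tag{5}$$

The regression weight is $N_k=M_k/s_k$, with $N_k=0$ if $s_k=0$. Section IV-C uses $N_k=I_q$ instead. In both cases,

$$M_k\preceq s_kN_k,\qquad N_k\preceq I,\qquad \operatorname{tr}N_k\le\nu,$$

where $\nu=1$ for the first choice and $\nu=q$ for the second.

### B. Nominal and Probing Episodes

Fix an accuracy $\eta\in(0,1/2)$. Put

$$c_1=30+25A^2,\qquad \Lambda=2c_1\log(2/\eta).$$

Let $r$ be the least positive integer with $8e^{16}mB^2r^22^{-r}\le\eta$. Then $r=O(\log(mB/\eta))$.

Let $t_j=(1-\cos(j\pi/r))/2$ for $0\le j\le r$. Let $\mu_j$ be the weights for which $p'(0)=\sum_j\mu_jp(t_j)$ for all polynomials of degree at most $r$. Their signs alternate, so testing with the Chebyshev polynomial gives $\sum_j|\mu_j|=2r^2$. Subtracting a Taylor polynomial shows that, for every entire $g$,

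$$\Big|g'(0)-\sum_j\mu_jg(t_j)\Big|\le2r^22^{-r}\sup_{|\zeta|\le2}|g(\zeta)|. \tag{6}$$

*1) Nominal episode:* Run $\pi$ and form the function

$$G_1=\sum_k\kappa(z_k,\cdot)\,N_k\big(y_k-\hat F_k(z_k)\big).$$

*2) Probing episode:* Draw a threshold uniformly from $(0,\Lambda)$. Run $\pi$ until the first stage $k$ at which $s_1+\dots+s_k$ reaches the threshold. If there is no such stage, set $G_2=0$.

Otherwise take the base control $\bar u=\pi_k(x_k)$. (In Theorem 2, $\bar u$ is instead drawn independently from a fixed law on $U$.) Draw $e$ uniformly from the $2m$ signed coordinate vectors, and draw $j$ with probability $|\mu_j|/(2r^2)$. Apply the feasible control $u=\bar u+t_j(e-\bar u)$, and set

$$Y=2mr^2\operatorname{sign}(\mu_j)\big(y_k-\hat F_k(x_k,u)\big),\qquad G_2=\partial_e\kappa((x_k,\bar u),\cdot)\,N_kY.$$

Here $\partial_e$ differentiates the first control argument in direction $e$.

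### C. Model Update

Set

$$W=4\nu H+8m^2r^4(4B^2+\nu),\qquad \alpha=\eta/W,\qquad I=\lceil B^2W/\eta^2\rceil.$$

Starting from $\hat f=0$, perform $I$ rounds of

$$\hat f\leftarrow\operatorname{Proj}_{\|\cdot\|\le B}\big(\hat f+\alpha(G_1+G_2)\big). \tag{7}$$

The policy of each round may depend arbitrarily on earlier rounds.

Along an episode of $\pi$ on the true system, put $d_k=|\Delta(z_k)|_{N_k}^2$. Define

$$\tau_1=\min\Big\{k:\sum_{j\le k}d_j>1\Big\},\qquad \tau_2=\min\Big\{k:\sum_{j\le k}s_j>\Lambda\Big\},\qquad \tau=\tau_1\wedge\tau_2.$$

An empty minimum equals $H+1$. The event $\{k<\tau\}$ is determined before $w_k$ is drawn. The two learning errors are

$$\mathcal E_1=\mathbb E\sum_kd_k,\qquad \mathcal E_2=\mathbb E\sum_{k<\tau_2}s_k\big\|N_k^{1/2}\Delta^u(x_k,\bar u)\big\|_F^2.$$

*Lemma 2:* For a uniformly chosen round, $\mathbb E[\mathcal E_1+\mathcal E_2/\Lambda]\le4\eta$.

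*Proof:* Condition on the start of a round. The reproducing property gives $\mathbb E\langle\Delta,G_1\rangle=\mathcal E_1$. Apply Cauchy–Schwarz to the signal part of $G_1$ and martingale orthogonality to its noise part. This gives

$$\mathbb E\|G_1\|^2\le2H\mathcal E_1+2\nu H.$$

At a probe, $\langle\Delta,G_2\rangle=(\Delta^ue)^{\mathsf T}N_kY$, with $\Delta^u$ evaluated at $(x_k,\bar u)$. Apply (6) to $g(t)=\Delta(x_k,\bar u+t(e-\bar u))$. By (2), $|g|\le2Be^{16}$ on $|\zeta|\le2$. By the choice of $r$, the mean of $\langle\Delta,G_2\rangle$ given $x_k,\bar u,e$ is within $\eta$ of

$$m(\Delta^ue)^{\mathsf T}N_k\Delta^u(e-\bar u).$$

Since $\mathbb Ee=0$ and $\mathbb Eee^{\mathsf T}=I_m/m$, averaging this over $e$ gives $\|N_k^{1/2}\Delta^u\|_F^2$.

Couple the probing episode with an uninterrupted run of $\pi$. Given that run, each stage $k<\tau_2$ is selected with probability $s_k/\Lambda$. Therefore

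$$\mathbb E\langle\Delta,G_2\rangle\ge\mathcal E_2/\Lambda-\eta,\qquad \mathbb E\|G_2\|^2\le4m^2r^4(4B^2+\nu).$$

Projection does not increase the distance to $f$. Using $4\alpha H\le1$, the new error $\Delta_+$ satisfies

$$\begin{aligned}\mathbb E\|\Delta_+\|^2&\le\|\Delta\|^2-2\alpha(\mathcal E_1+\mathcal E_2/\Lambda-\eta)+\alpha^2(4H\mathcal E_1+W)\\&\le\|\Delta\|^2-\alpha(\mathcal E_1+\mathcal E_2/\Lambda)+3\alpha\eta.\end{aligned}$$

Sum over the rounds and use $B^2/(\alpha I)\le\eta$. □

## IV. Local Optimization With the Learned Model

### A. Summary of Algorithm

**Algorithm 1** Value-Weighted Local RL

1. Set $\hat f=0$.
2. For $I$ rounds:
   - **Planning:** compute a policy $\pi$ from $\hat f$.
   - **Interaction:** run one nominal episode and one probing episode.
   - **Model learning:** apply (7).
3. Return the policy of a uniformly chosen round.

The algorithm uses $2I$ episodes and no exploration bonus.

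### B. Theoretical Analysis

Let $\mathbb E_k$ and $\operatorname{Var}_k$ denote conditioning on the history through $x_k$, under the true system.

A small $\mathcal E_1$ does not imply that the true and predicted trajectory laws are close, because $N_k$ can ignore most directions. We first show that the predicted variances nevertheless have a small sum along true trajectories.

*Lemma 3:* $\mathbb P(\tau\le H)\le\mathcal E_1+\eta$.

*Proof:* At $z_k$, define

$$b_k=\Gamma\hat v(F_k)-\Gamma\hat v(\hat F_k),$$

and define $b_k'$ in the same way with $\hat v^2$. Integrating (4) along a segment gives

$$|b_k|,\ |b_k'|\le A\sqrt{s_kd_k}. \tag{8}$$

We have $\Gamma\hat v(\hat F_k)=\hat V_k-\ell_k$. Thus (5) implies

$$s_k/5\le\mathbb E_k\hat V_{k+1}^2-b_k'-(\hat V_k-\ell_k)^2.$$

Since $A\sqrt{s_kd_k}\le s_k/10+\frac52A^2d_k$,

$$s_k/10\le\mathbb E_k\hat V_{k+1}^2-\hat V_k^2+2\ell_k+\tfrac52A^2d_k.$$

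Sum from stage $j$ to $\tau_1-1$. The value terms telescope in conditional expectation, while $\sum\ell_k\le1$ and $\sum_{k<\tau_1}d_k\le1$. Hence

$$\mathbb E_j\sum_{j\le k<\tau_1}s_k\le c_1\qquad\text{for every }j.$$

Let $X=\sum_{k<\tau_1}s_k$. Bound $X^p$ by $p!$ times the sum over nondecreasing index tuples, and condition successively. This gives $\mathbb EX^p\le p!\,c_1^p$. Therefore

$$\mathbb P(X>\Lambda)\le2e^{-\Lambda/(2c_1)}=\eta.$$

Finally, $\tau_2<\tau_1$ implies $X>\Lambda$, and Markov's inequality gives $\mathbb P(\tau_1\le H)\le\mathcal E_1$. □

Define

$$g_k(u)=\begin{cases}|Q_k^u(x_k,u)-\hat Q_k^u(x_k,u)|,&k<\tau,\\ |Q_k^u(x_k,u)|,&k\ge\tau.\end{cases}$$

Let $\mathcal E_2^*$ be $\mathcal E_2$ with a supremum over $\bar u\in U$ in each summand.

*Lemma 4:* With base controls $\bar u=u_k$,

$$\mathbb E\sum_kg_k(u_k)^2\le C(\Lambda\mathcal E_1+\mathcal E_2+\eta). \tag{9}$$

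Moreover,

$$\mathbb E\sum_k\sup_{u\in U}g_k(u)^2\le C(\Lambda\mathcal E_1+\mathcal E_2^*+\eta). \tag{10}$$

*Proof:* By (3), at any $(x_k,u)$,

$$\begin{aligned}Q_k^u-\hat Q_k^u={}&(\Delta^u)^{\mathsf T}\nabla\Gamma\hat v(\hat F_k)+(F_k^u)^{\mathsf T}\big[\nabla\Gamma\hat v(F_k)-\nabla\Gamma\hat v(\hat F_k)\big]\\&+(F_k^u)^{\mathsf T}\nabla\Gamma(v-\hat v)(F_k).\end{aligned}$$

Put $D_k=V_k(x_k)-\hat V_k(x_k)$. Apply Lemma 1 to $\hat v$ for the first two terms. For the third, apply it to $v-\hat v$ with center $F_k(z_k)$. We obtain

$$|Q_k^u-\hat Q_k^u|^2\le C\Big(s_k\|N_k^{1/2}\Delta^u\|_F^2+s_k|\Delta|_{N_k}^2+\operatorname{Var}_kD_{k+1}\Big). \tag{11}$$

The two Bellman equations give $D_k=b_k+\mathbb E_kD_{k+1}$. Thus

$$D_1+\sum_{k<\tau}(D_{k+1}-\mathbb E_kD_{k+1})=D_\tau+\sum_{k<\tau}b_k.$$

The terms on the left are orthogonal. Also $|D_\tau|\le1$ and $D_{H+1}=0$. By (8) and $\sum_{k<\tau}s_k\le\Lambda$,

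$$\mathbb E\sum_{k<\tau}\operatorname{Var}_kD_{k+1}\le2\mathbb P(\tau\le H)+2A^2\Lambda\mathcal E_1. \tag{12}$$

For the remaining stages, Lemma 1 applied to $v$ gives

$$\sup_u|Q_k^u|^2\le2\sup|\ell_k^u|^2+C\operatorname{Var}_kV_{k+1}.$$

Given the history at $\tau$, the expected sum of these variances over $k\ge\tau$ is the variance of the remaining cost, which is at most one. Hence

$$\mathbb E_\tau\sum_{k\ge\tau}\sup_u|Q_k^u|^2\le C\,\mathbf 1\{\tau\le H\}. \tag{13}$$

At $u=u_k$, (11)–(13) and Lemma 3 give (9). For (10), also use

$$|\Delta(x_k,u)|_{N_k}\le\sqrt{d_k}+2\sup_{u'\in U}\|N_k^{1/2}\Delta^u(x_k,u')\|_F.\qquad\square$$

*Theorem 1:* Let Assumptions 1 and 2 hold. Suppose the planner returns a policy that is stationary in the model, meaning that

$$\operatorname{gap}\big(\pi_k(x),\hat Q_k^u(x,\pi_k(x))\big)=0\qquad\text{for all }k,x.$$

For $0<\varepsilon<1/2$, Algorithm 1 with a suitable $\eta$ attains $\mathbb E\mathcal R(\pi)^2\le\varepsilon^2$ in at most

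$$C\,\frac{H+m^2\log^4(2m/\varepsilon)}{\varepsilon^4}\,\log^2(2/\varepsilon)$$

episodes. The constant $C$ depends only on $B$ and $L$.

*Proof:* Before $\tau$, the true gap is at most $2|Q_k^u-\hat Q_k^u|$. From $\tau$ onward, it is at most $2|Q_k^u|$. Therefore $\mathcal R(\pi)^2\le4\mathbb E\sum_kg_k(u_k)^2$. Lemmas 2 and 4 give $\mathbb E\mathcal R(\pi)^2\le C\Lambda\eta$. Take $\eta=\varepsilon^2/(C'\log(2/\varepsilon))$ with $C'$ large, and evaluate $2I$ with $\nu=1$. □

*Remark 1:* Such a planner exists. Backward dynamic programming with a measurable choice of minimizers is one example.

A stationary policy can be a saddle. The next theorem gives optimality over an entire neighborhood.

*Theorem 2:* Let Assumptions 1 and 2 hold. Suppose that $\pi_k(x)$ minimizes $\hat Q_k(x,\cdot)$ over $U$ for all $k,x$. For $\rho\ge1$ and $0<\varepsilon<1/2$, Algorithm 1 with a suitable $\eta$ and law of base controls attains $\mathbb E\mathcal L_\rho(\pi)\le\varepsilon$ in at most

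$$e^{C\rho^2}H\varepsilon^{-4}\log^C(2/\varepsilon)$$

episodes. Here $C$ depends only on $B$, $L$, and $m$.

*Proof:* By the Kiefer–Wolfowitz theorem [8], there is a law of $\bar u$ on $U$ such that

$$\sup_U|p|^2\le(r+1)^m\,\mathbb E|p(\bar u)|^2$$

for every polynomial $p$ of degree at most $r$. Use this law for the base controls.

By (2) and Cauchy's estimates, $\Delta^u(x,\cdot)$ is within $C2^{-r}\le C\eta$ of its degree-$r$ Taylor polynomial on $U$. Apply the preceding inequality to each entry of that polynomial multiplied by $N_k^{1/2}$. This gives

$$\mathcal E_2^*\le C(r+1)^m(\mathcal E_2+\Lambda\eta).$$

Let $Z^2=\sum_k\sup_ug_k(u)^2$, viewed as a function of the path $(x_1,y_1,\dots,y_H)$. Lemmas 2 and 4 give, on average over the returned round,

$$\mathbb EZ^2\le C(r+1)^m\Lambda\eta. \tag{14}$$

Optimality in the model implies that, on every path and for every $u\in U$,

$$Q_k(x_k,u)-Q_k(x_k,\pi_k(x_k))\ge-|u-\pi_k(x_k)|\,\sup_{u'}g_k(u').$$

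Let $\pi'$ be a competitor in Definition 2. We may take it to be deterministic by conditioning on its random seed. Telescoping the value function of $\pi$ along $\pi'$ gives

$$J(\pi')-J(\pi)=\mathbb E_{\pi'}\sum_k\big[Q_k(x_k,u_k')-V_k(x_k)\big]\ge-\rho\,\mathbb E_{\pi'}Z.$$

The likelihood ratio of the two path laws is $\exp(\sum_ka_k\cdot w_k-\frac12\sum_k|a_k|^2)$, where

$$a_k=F_k(x_k,u_k')-F_k(x_k,\pi_k(x_k)).$$

Since $\sum_k|a_k|^2\le(L+B)^2\rho^2$, its second moment is at most $e^{(L+B)^2\rho^2}$. Cauchy–Schwarz now gives

$$\mathcal L_\rho(\pi)\le\rho\,e^{(L+B)^2\rho^2/2}\,(\mathbb E_\pi Z^2)^{1/2}.$$

By (14), it suffices to take $\eta=\varepsilon^2e^{-C'\rho^2}\log^{-C'}(2/\varepsilon)$ with $C'$ large. □

### C. Computational Complexity

Theorems 1 and 2 do not bound planning time. We now restrict the policy class and obtain an efficient algorithm.

Let $\pi_k(x)=\Theta_k\chi_k(x)$, with known features $\chi_k\in\mathbb R^p$ satisfying $|\chi_k|\le1$. Let $\Theta_k$ range over a compact convex set $\mathcal C_k\subset[-1,1]^{m\times p}$ whose elements give controls in $U$. Examples include open-loop sequences and time-varying affine feedback on a saturated state. Define

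$$\mathcal R_{\mathcal C}(\Theta)^2=\sum_k\Big(\max_{\Theta'\in\mathcal C_k}\langle\nabla_{\Theta_k}J,\Theta_k-\Theta'\rangle\Big)^2.$$

We count arithmetic operations, random draws, evaluations of the known functions and their control derivatives, and linear optimizations over $\mathcal C_k$.

*Theorem 3:* In addition to Assumptions 1 and 2, suppose $\phi_k$ and $\ell_k$ are $C^2$ in $u$, with second derivatives of norm at most $L$. For $0<\varepsilon<1/2$, a version of Algorithm 1 attains $\mathbb E\mathcal R_{\mathcal C}\le\varepsilon$ in

$$\operatorname{poly}(B,L)\;\tilde O\big(q(H+m^2)/\varepsilon^4\big)$$

episodes. Its operation count is polynomial in $n,q,m,p,H,B,L$, and $1/\varepsilon$.

*Proof:*

*1) Weights.* Take $N_k=I_q$. Then $|\Delta(z_k)|\le1$ before $\tau_1$. Lemma 3 and (9) use (8) and (11) only before $\tau_1$ and at $u=u_k$, so they hold with $R=1$. The same is true of (13) at $u=u_k$. All constants below are therefore polynomial in $B,L$.

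The number $s_k$ is a sum of variances of bounded conditional expectations and their squares. Nested Monte Carlo simulation in the model gives an estimate $\bar s_k\ge0$ in polynomial time. We can ensure that $\bar s_k\in[s_k,s_k+1/H]$ except with probability $\eta/H$. Draw the simulation seeds at the start of each round.

Use $\bar s_k$ and $\Lambda+1$ in the probing rule, in $\tau_2$, and in $\mathcal E_2$. In the analysis, also stop $\tau$ at the first inaccurate estimate. Before $\tau$ we have $s_k\le\bar s_k$ and $\sum\bar s_k\le\sum s_k+1$. Thus Lemmas 2 and 3 and (9) remain valid, with one additional $\eta$ on average.

*2) Planning.* Perturb the policy by $t\,\xi_k(x)$, where $\sum_k\sup|\xi_k|^2\le a^2$. For a fixed path $(x_1,y_1,\dots,y_H)$, the states do not depend on $t$. Let $c_t$ be the cost of the path and $l_t$ its log density in the model. Then

$$\hat J'=\hat{\mathbb E}[c'+cl'],\qquad \hat J''=\hat{\mathbb E}[c''+2c'l'+c(l'^2+l'')],$$

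where

$$l'=\sum_kw_k\cdot\hat F_k^u\xi_k,\qquad l''=\sum_k\big(w_k\cdot\hat F_k^{uu}[\xi_k,\xi_k]-|\hat F_k^u\xi_k|^2\big).$$

Martingale orthogonality gives $|\hat J'|\le Ca$ and $|\hat J''|\le Ca^2$. The formula for $\hat J'$ also gives gradient estimates with polynomial variance.

Estimate the gradient and solve the $H$ linear problems in the definition of $\mathcal R_{\mathcal C}$. Let $\gamma_k$ and $\Theta_k'$ be their values and maximizers. With polynomially many simulations, the errors in these linear objectives have Euclidean norm at most $\varepsilon/8$, uniformly over the sets $\mathcal C_k$, with high probability.

Stop if $|\gamma|\le\varepsilon/4$. The model residual is then at most $3\varepsilon/8$. Otherwise add $(\gamma_k/C')(\Theta_k'-\Theta_k)$ to $\Theta_k$. For large $C'$, this step is feasible and lowers $\hat J$ by at least $|\gamma|^2/(4C')$. Hence $C\varepsilon^{-2}$ steps suffice. Cap the number of steps at this value, and make the total failure probability at most $\varepsilon/C$.

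*3) Transfer to the true system.* The residual $\mathcal R_{\mathcal C}$ is a supremum of directional derivatives along fields with $\sum_k|\xi_k|^2\le4$. Each derivative equals $J'=\mathbb E\sum_kQ_k^u\cdot\xi_k$.

The path function $X=\sum_{k<\tau}\hat Q_k^u\cdot\xi_k$ satisfies $|X|\le C\sqrt\Lambda$. By (9),

$$|J'-\mathbb EX|\le C(\Lambda\mathcal E_1+\mathcal E_2+\eta)^{1/2}.$$

By (13) applied in the model, $|\hat J'-\hat{\mathbb E}X|\le C\hat{\mathbb P}(\tau\le H)$.

Since $N_k=I_q$, we have $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})=\mathcal E_1/2$. The total variation distance is therefore at most $\sqrt{\mathcal E_1}/2$. Together with Lemma 3, this gives

$$|J'-\hat J'|\le C(\Lambda\mathcal E_1+\mathcal E_2+\eta)^{1/2},$$

uniformly over the fields. Choose $\eta$ as in Theorem 1 and use Lemma 2 with $\nu=q$.

The model has at most $(H+1)I$ kernel terms, so evaluating and projecting it takes polynomial time. □

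### D. Relation to Existing Works

The closest result is that of Dong, Yang, and Ma [7]. They learn approximate local maxima of parameterized policies by matching values and derivatives with an online learner, and they measure complexity by sequential Rademacher averages. We share their principle that a model needs to be accurate only near the current policy. Our results give matching dependence on $H,m,\varepsilon$ for unrestricted feedback policies and quantify the cost of enlarging the neighborhood.

Pfrommer *et al.* [9] prove polynomial guarantees for trajectory optimization with learned local linear models under stabilizability conditions. Wang *et al.* [10] obtain nearly horizon-free global bounds in terms of an eluder dimension. Those bounds, and the bounds of [2]–[6], can be better than ours in a fixed low dimension on a fixed domain.

Several ingredients are borrowed:

- Online system identification on the learner's own trajectories is due to Ross and Bagnell [11].
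- Value-aware model losses appear in [12], [13].
- One-point derivative estimates appear in [14].
- Controlling accumulated variance through powers of the value function follows horizon-free RL [10], [15].
- The telescoping identity in Theorem 2 is the performance difference lemma [16].

We are not aware of earlier uses of the Hermite weight $M_k$ or of the variance-based probing rule.

## V. Limits of Data Efficiency

A learner may now use arbitrary history-dependent controls and unlimited computation.

*Theorem 4:* There are absolute constants $c,\varepsilon_0>0$ with the following property. For $B,L\ge1$, $H\ge2$, $m\ge1$, and $\varepsilon\le\varepsilon_0$, there are problems with $q=1$ satisfying Assumptions 1 and 2 on which a guarantee valid for every $\|f\|\le B$ requires the following numbers of episodes.

a) $\mathbb E\mathcal R\le\varepsilon$ requires $K\ge cB^2(H+m^2)/\varepsilon^4$. The same holds for $\mathcal R_{\mathcal C}$, for suitable classes covered by Theorem 3.

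b) For $1\le\rho\le2\sqrt H$, $\mathbb E\mathcal L_\rho\le\varepsilon$ requires $K\ge cB^2e^{c\rho^2}H/\varepsilon^4$.

c) If the learner submits a policy for each episode and observes only its total cost, either goal requires $K\ge cB^4H^2/\varepsilon^6$.

*Proof:* Take $\delta$ to be a sufficiently large absolute multiple of $\varepsilon$. The constants in this proof are absolute. We use three facts.

First, let the kernel see one integer-valued state coordinate, with inverse length scale 3. The Gram matrix at distinct integers has least eigenvalue at least $1/2$, by diagonal dominance. We can therefore prescribe finitely many sections $f(i,\cdot)=f_i$ with

$$\|f\|^2\le2\sum_i\|f_i\|^2. \tag{15}$$

In the control variable, $e^{-|u|^2/2}$ has norm one, and $(\theta\cdot u)e^{-|u|^2/2}$ has norm $|\theta|$.

Second, suppose $y_k=\delta H_0^{-1/2}e^{-|u_k|^2/2}+w_k$ for $H_0$ stages. Under any feedback, $\Xi=H_0^{-1/2}\sum y_k$ lies between $Z_0+\delta/\sqrt e$ and $Z_0+\delta$, where $Z_0$ is standard normal. For small $\delta$, conditionally on the earlier history,

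$$\mathbb E\operatorname{sign}\Xi\in[0.4\delta,\,0.8\delta]. \tag{16}$$

Third, we use Assouad's method [17]. Suppose unknown signs are uniform and independent, and flipping one sign gives average KL divergence at most $1/2$. Then every estimator gets at least one quarter of the signs wrong in expectation.

### A. Dependence on the Horizon

The initial state contains a uniform context $i\in\{1,\dots,n_c\}$, which stays fixed. Put

$$a=\frac{\delta}{\sqrt{H-1}},\qquad n_c=\Big\lfloor\frac{B^2}{2a^2}\Big\rfloor,\qquad f_i(u)=\theta_iae^{-|u|^2/2},\qquad\theta_i\in\{\pm1\}.$$

By (15), $\|f\|\le B$. Let $\phi_1=u^{(1)}/10$, where $u^{(1)}$ is the first control coordinate, and let the other $\phi_k$ vanish. The state stores $y_1$ and accumulates $\Xi=(H-1)^{-1/2}\sum_{k\ge2}y_k$. The only cost is $\mathbf 1\{y_1\Xi>0\}$.

For any policy, (16) gives $\mathbb E[\operatorname{sign}\Xi\mid i,y_1]=\theta_i\beta(y_1)$, with $\beta\in[0.4\delta,0.8\delta]$. Write $\lambda=F_1(i,u)$, so $|\lambda|\le0.2$ for small $\delta$. Then

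$$\theta_i\frac{dQ_1}{d\lambda}=\tfrac12\mathbb E\big[w\operatorname{sign}(\lambda+w)\beta(\lambda+w)\big]\ge\frac\delta{10}.$$

The inequality holds because $w\operatorname{sign}(\lambda+w)=|w|$ whenever $|w|>0.2$.

Suppose $\theta_iu^{(1)}\ge0$. Along the segment from $u$ to $-\theta_ie_1$, parameterized by $t\in[0,1]$,

$$\theta_i\frac{d\lambda}{dt}\le-\frac1{10}+2a\le-\frac1{20},\qquad\text{so}\qquad \frac{dQ_1}{dt}\le-\frac\delta{200}.$$

The first-stage gap is thus at least $\delta/200$. Moving to the midpoint changes the control by at most one and saves at least $\delta/400$.

Flipping $\theta_i$ gives KL divergence at most $2KHa^2/n_c\le4K\delta^2/n_c$. If $K\le n_c/(8\delta^2)$, the preceding case occurs for at least one quarter of the contexts on average. Since $n_c\ge B^2H/(8\delta^2)$, this proves the $H$ term in a). It also proves b) when $\rho$ is bounded by an absolute constant.

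If only the cost is observed, each observation is Bernoulli with parameter in $[1/4,3/4]$. Flipping $\theta_i$ changes this parameter by at most $\delta/n_c$. The divergence is then $O(K\delta^2/n_c^2)$, which proves c).

### B. Dependence on the Number of Inputs

Take $n_c=\lfloor B^2/(2\delta^2)\rfloor$ and

$$f_i(u)=\delta(\theta_i\cdot u)e^{-|u|^2/2},\qquad\theta_i\in\{\pm m^{-1/2}\}^m.$$

After the first stage, the context becomes $0$, where $f_0=0$. Let $\phi_k=0$, and let the total cost be $\frac12|u_1|^2+\frac12\mathbf 1\{y_1>0\}$.

With $c_0=1/(2\sqrt{2\pi})$, differentiation gives

$$|Q_1^u-u-c_0\delta\theta_i|\le C\delta|u|.$$

The gap is at least $|Q_1^u|/2$. This is immediate if $|u|\le1/2$. Otherwise it follows from $Q_1^u\cdot u\ge0$, which holds for small $\delta$.

Let $\omega$ be the fraction of coordinates with $u^{(j)}\theta_i^{(j)}\ge0$. Then

$$\operatorname{gap}(u,Q_1^u)\ge\tfrac14|u+c_0\delta\theta_i|-C\delta^2\ge\tfrac14c_0\delta\omega-C\delta^2.$$

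In an episode with context $i$, flipping coordinate $j$ of $\theta_i$ contributes at most $2\delta^2(u^{(j)})^2/m$ to the divergence. The average divergence over all $mn_c$ signs is therefore at most $2K\delta^2/(m^2n_c)$. Assouad's method proves the $m^2$ term in a).

Both constructions bound the expected first-stage gap from below. Take $\chi_k$ to be the indicator vector of the context, and let the columns of $\Theta_k$ range over $U$. The first maximum in $\mathcal R_{\mathcal C}$ equals this expected gap, which completes a).

### C. Local Versus Global Learning

Let $b=\lfloor\rho^2/8\rfloor\le H/2$. By Section V-A, we may assume that $b$ exceeds a large absolute constant.

The channel $y=u+w$ with inputs $\pm1$ has positive capacity. By the channel coding theorem [18], there are $n_a\ge\max(8,e^{cb})$ words of length $b$, each decoded correctly with probability at least $0.9$.

Draw a uniform context $i\in\{1,\dots,n_c\}$. During the first $b$ stages, set $\phi_k=u^{(1)}$ and keep the kernel coordinate at an integer where $f=0$. The state stores the outputs and decodes an index $j$. Thereafter $\phi_k=0$, and the kernel coordinate encodes $(i,j)$.

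For independent uniform $\theta_i\in\{1,\dots,n_a\}$, put

$$f_{i,j}(u)=a\,\mathbf 1\{j=\theta_i\}e^{-|u|^2/2},\qquad a=\frac\delta{\sqrt{H-b}},\qquad n_c=\Big\lfloor\frac{B^2}{2a^2}\Big\rfloor.$$

The cost is one if $\sum_{k>b}y_k<0$, and zero otherwise. By (16), decoding $j=\theta_i$ saves between $0.2\delta$ and $0.4\delta$ relative to $1/2$.

Replacing the first $b$ controls of any policy by the correct word uses squared distance at most $4b\le\rho^2$. This competitor saves at least $0.18\delta$.

Fix $i$, and compare with the experiment in which context $i$ has no favorable index. Let $K_{ij}$ count the visits to $(i,j)$. The divergence from this experiment to the one with $\theta_i=j$ is at most $\delta^2\mathbb EK_{ij}/2$, and $\sum_j\mathbb EK_{ij}=K/n_c$. By Pinsker's inequality, the returned policy reaches the favorable index with average probability at most

$$\frac1{n_a}+\sqrt{\frac{K\delta^2}{4n_cn_a}}.$$

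For $K\le n_cn_a/(16\delta^2)$, this is at most $1/4$. The policy then saves at most $0.1\delta$, so $\mathbb E\mathcal L_\rho\ge0.08\delta$. This proves b). □

## VI. Discussion and Conclusion

For fixed $B,L$, Theorems 1, 2, and 4 give the following minimax episode counts.

| Goal | Episodes |
|---|---|
| $\varepsilon$-stationary feedback | $\tilde\Theta((H+m^2)/\varepsilon^4)$ |
| $\varepsilon$-optimal within radius $\rho\in[1,2\sqrt H]$, fixed $m$ | $e^{\Theta(\rho^2)}\tilde\Theta(H/\varepsilon^4)$ |
| Globally $\varepsilon$-optimal, fixed $m$ | $e^{\Theta(H)}\tilde\Theta(1/\varepsilon^4)$ |

Seeking a local optimum, as proposed in [1], therefore saves an exponential factor in the horizon in the worst case. A loop that plans, executes, probes once, and updates its model attains these rates.

The results have several limitations.

- The algorithm has the outer structure of PDDP, but it uses a kernel gradient update and exact or sampled expectations. We prove nothing about the bias of moment matching.
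- The dynamics lie in a Hilbert space ball, which is a different assumption from being a GP sample.
- The constants in Theorems 1 and 2 are exponential in $(B+L)^2$. Theorem 3 replaces this by polynomial dependence at the price of a factor $q$. We do not know whether both costs can be avoided.
- The lower bounds use a random initial context spread over many length scales. Smaller policy classes or deterministic initial states may permit better rates.

## Appendix: Proof of Lemma 1

Gaussian differentiation identifies $\Psi_j$ with the $j$th Hermite coefficient tensor of $v(a_0+\cdot)$. Parseval's identity and the Hermite generating function give

$$\operatorname{Var}v(a_0+w)=\sum_{j\ge1}\frac{\|\Psi_j\|_F^2}{j!},\qquad \Gamma v(a_0+b)=\sum_{j\ge0}\frac{\langle\Psi_j,b^{\otimes j}\rangle}{j!}.$$

The first identity is the trace formula. Differentiate the second, and note that $|d|_{M(v)}^2=\sum_{j\ge1}|\Psi_j^{\mathsf T}d|^2/j!$. For $|b|\le R$, Cauchy–Schwarz gives

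$$|d\cdot\nabla\Gamma v(a_0+b)|\le\sum_{j\ge1}\frac{|\Psi_j^{\mathsf T}d|R^{j-1}}{(j-1)!}\le|d|_{M(v)}\sqrt{(1+R^2)e^{R^2}},$$

$$|\nabla^2\Gamma v(a_0+b)d|\le\sum_{j\ge2}\frac{|\Psi_j^{\mathsf T}d|R^{j-2}}{(j-2)!}\le|d|_{M(v)}\sqrt{(2+4R^2+R^4)e^{R^2}}.$$

Both square roots are at most $A$. □

## References

[1] Y. Pan, G. I. Boutselis, and E. A. Theodorou, "Efficient reinforcement learning via probabilistic trajectory optimization," *IEEE Trans. Neural Netw. Learn. Syst.*, doi:10.1109/TNNLS.2017.2764499.

[2] S. R. Chowdhury and A. Gopalan, "Online learning in kernelized Markov decision processes," in *Proc. AISTATS*, 2019.

[3] S. Curi, F. Berkenkamp, and A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," in *Proc. NeurIPS*, 2020.

[4] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," in *Proc. NeurIPS*, 2020.

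[5] L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, and A. Krause, "Efficient exploration in continuous-time model-based reinforcement learning," in *Proc. NeurIPS*, 2023.

[6] H. Flynn, J. Watson, I. Posner, and J. Peters, "Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces," arXiv:2603.08287, 2026.

[7] K. Dong, J. Yang, and T. Ma, "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature," in *Proc. NeurIPS*, 2021.

[8] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[9] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," in *Proc. ICML*, 2023.

[10] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun, "Model-based RL as a minimalist approach to horizon-free and second-order bounds," arXiv:2408.08994, 2024.

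[11] S. Ross and J. A. Bagnell, "Agnostic system identification for model-based reinforcement learning," in *Proc. ICML*, 2012.

[12] A.-M. Farahmand, A. Barreto, and D. Nikovski, "Value-aware loss function for model-based reinforcement learning," in *Proc. AISTATS*, 2017.

[13] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang, "Model-based reinforcement learning with value-targeted regression," in *Proc. ICML*, 2020.

[14] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005.

[15] Z. Zhang, X. Ji, and S. S. Du, "Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon," in *Proc. COLT*, 2021.

[16] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

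[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
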